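\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NPRR}{\texttt{NPRR}}
\newcommand{\niid}{n_{\mathrm{iid}}}
\newcommand{\ndrift}{n_{\mathrm{drift}}}

\title{The price of drift for locally private\\confidence sets is a square}
\author{Claude}
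\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much nonstationarity can cost when a mean is estimated under local differential privacy (LDP). Users arrive one at a time, each holding a bounded vector with its own distribution, and the target is the average of their means so far. Non-interactive mechanisms tolerate such drift but can be exponentially wasteful. Interactive mechanisms are tuned to past users, who need not resemble future ones. We construct sequentially interactive confidence sets that are valid under arbitrary drift. In every norm, if some $\eps$-LDP protocol reaches radius $w$ with $n$ i.i.d.\ users, then ours reaches radius $23w$ with $O(\eps^2n^2)$ drifting users. The square is necessary: there are problems in which independent, piecewise stationary streams require $\eps^2n^2$ users, up to logarithmic factors. For simultaneous $(1-\alpha)$-intervals on $d$ coordinates, the overhead is $O(1+\log d/\log(1/\alpha))$, and the intervals can be made time-uniform at an iterated-logarithm cost. We close with an application to adaptive A/B tests with private covariates.
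\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Locally private data are usually collected from whoever happens to arrive next. The visitors to a website in the morning differ from those in the evening, and early adopters of a product differ from late ones. An analyst who cannot reorder these users needs methods that remain valid when their distribution \emph{drifts}.

The same analyst has good reason to be \emph{interactive}. A private response carries very little information, so it pays to learn from early users which questions to ask later ones. These two needs conflict. By the time the right question has been found, the users who should have answered it may be gone.

Waudby-Smith, Wu and Ramdas \cite{wwr} met this conflict when they introduced private confidence sequences. Their methods handle either a time-varying mean or a sequentially interactive mechanism, and they asked whether both can be had at once. They also left open the extension to random vectors. This paper answers the two questions together, and finds the worst-case price of drift relative to the best protocol for i.i.d.\ data.

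\subsection{Background I: Local Differential Privacy}
User $t$ holds $X_t$ in a finite set $\Xcal$. We are given a map $F$ from $\Xcal$ into a normed space, scaled so that $\max_{x,x'}\|F(x)-F(x')\|=1$. For a distribution $P$ we write $Pf:=\sum_xP(x)f(x)$ and $\mu(P):=PF$. The \emph{coordinate case} is $F:\Xcal\to[0,1]^d$ with the maximum norm, where a confidence ball is a set of $d$ simultaneous intervals.\footnote{No bound below depends on $|\Xcal|$. Continuous data in $[0,1]^d$ can therefore be rounded to an arbitrarily fine finite subset.}

A \emph{mechanism} $Q$ turns $x$ into a random view $Z$ with density $p(z\mid x)$, and $QP$ is the law of $Z$ when $X\sim P$. It is $\eps$-LDP if $p(z\mid x)\le e^\eps p(z\mid x')$ for all $z,x,x'$ \cite{klnrs,djw}. A \emph{menu} $\Qcal$ is a nonempty class of mechanisms closed under post-processing and public randomization. The latter means drawing $U$ independently of the data, applying some $Q_U\in\Qcal$, and releasing $U$ with the output. The main example is the menu $\Qcal_\eps$ of all $\eps$-LDP mechanisms.

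A (sequentially interactive) \emph{protocol} chooses the mechanism $Q_t$ of user $t$ from the menu, using the earlier views $Z_1^{t-1}$ and possibly a public seed. It is \emph{non-interactive} if it uses only the seed.

\subsection{Background II: Confidence Sequences Under Drift}
Let $(\Gcal_t)$ be a filtration containing the data and views so far, and let $P_t$ be the law of $X_t$ given $\Gcal_{t-1}$. Given $\Gcal_{t-1}$ and $X_t$, the view $Z_t$ is drawn from $Q_t$. We call this a \emph{stream} and place no restriction on $(P_t)$. A stream is \emph{independent} if the $P_t$ are nonrandom, which is the model of \cite{wwr}. The target is the running mean
\[
\widetilde\mu_t:=\frac1t\sum_{i=1}^t\mu(P_i).
\]
Centers $\widehat\mu_t$ and radii $\bar B_t$, computed from the views, form a $(1-\alpha)$-\emph{confidence sequence} (CS) \cite{howard} if
\[
\PP\left(\exists t\ge1:\ \|\widehat\mu_t-\widetilde\mu_t\|>\bar B_t\right)\le\alpha.
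\]

\subsection{Contributions and Outline}
Let $\niid(w,\alpha)$ and $\ndrift(w,\alpha)$ be the least numbers of users needed for radius $w$ without and with drift (Definition~\ref{def:complexity}). We make three main contributions.
\begin{enumerate}[(a),itemsep=0em]
\item In the coordinate case we give a sequentially interactive CS that is valid for every stream, with predictably varying privacy levels (Theorem~\ref{thm:cs}). At a fixed time, it matches the best i.i.d.\ protocol up to a constant in the radius and a factor $O(1+\log d/\log(1/\alpha))$ in the sample size (Theorem~\ref{thm:compare}).
\item For every $F$ and every norm, we prove the dimension-free bound
\[
\ndrift(23w,\alpha)=O\big(\eps^2\,\niid(w,\alpha)^2\big)\qquad\text{(Theorem~\ref{thm:square}).}
\]
\item We show that both the square in (b) and the factor $\log d$ in (a) are attained, up to lower-order factors, by independent streams (Theorem~\ref{thm:lower}). So drift can make private mean estimation polynomially harder, and the worst-case exponent is exactly two.
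\end{enumerate}
Section~\ref{sec:mechanism} describes the mechanism and Section~\ref{sec:sets} states these results. Section~\ref{sec:ab} applies them to A/B tests, and Section~\ref{sec:summary} lists further consequences and limitations.

\subsection{Related Work}
For non-interactive protocols, Edmonds, Nikolov and Ullman \cite{enu} characterized the coordinate case up to logarithmic factors. Their mechanism does not depend on the order of the users. Interaction can give exponential savings \cite{klnrs}, but interactive estimators generally rely on i.i.d.\ data, or put the users in random order first, as in Aamand et al.\ \cite{aamand}. Recent work on locally private e-values and anytime-valid inference \cite{saha,cai} concerns fixed distributions. Joseph et al.\ \cite{evolving} study a different problem, in which the same users report repeatedly.

The closest work in technique is \emph{exploration by optimization}, due to Lattimore and Szepesv\'ari \cite{ls} and Lattimore and Gy\"orgy \cite{lg}. Foster et al.\ \cite{frss} gave a high-probability version, and used it to relate adversarial and stochastic regret in convex models. Our Theorem~\ref{thm:step} adapts their argument, including the posterior update and the use of Hellinger distance. Chen and Rakhlin \cite{cr} brought this method to LDP and to changing environments. Their estimation target is attached to a constraint set fixed in advance, and their general bound grows with the logarithm of the number of such sets. Our target moves with the stream.

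The quantity $\kappa$ below is a version of Chernoff's design criterion \cite{chernoff}. It is closely related to the decision-estimation coefficient \cite{frss,cr} and to Feldman's statistical dimension \cite{feldman}. Making average forecasts track average outcomes is an instance of Blackwell approachability \cite{blackwell}, studied under partial monitoring in \cite{mps}. To our knowledge, neither a general upper bound nor a polynomial lower bound on the price of drift for private mean estimation was known.

\section{Steering Randomized Response}\label{sec:mechanism}
We first recall the basic mechanism and measure what a menu can detect. We then explain how to choose mechanisms as the stream unfolds.

\medskip\noindent\textbf{Randomized response on a feature.}
A \emph{feature} is a function $\varphi:\Xcal\to[0,1]$. The one-bit form of nonparametric randomized response (\NPRR) \cite{wwr}, which extends Warner's mechanism \cite{warner}, releases
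\[
Z\sim\mathrm{Bernoulli}\left(r\varphi(X)+\frac{1-r}2\right),\qquad r:=\frac{e^\eps-1}{e^\eps+1}.
\]
This is $\eps$-LDP for every feature, including one drawn publicly at random.

\medskip\noindent\textbf{Testing a known distribution.}
Write $H^2(A,A'):=1-\int\sqrt{dA\,dA'}$ for the squared Hellinger distance, and define
\begin{equation}\label{eq:kappa}
\kappa(w):=\inf_R\ \sup_{Q\in\Qcal}\ \inf_{P:\ \|\mu(P)-\mu(R)\|\ge w}H^2(QP,QR),
\end{equation}
with $\inf\emptyset=\infty$. This describes an easy task. The data are i.i.d., a null distribution $R$ is known, and the mechanism may be tailored to $R$. The analyst only has to notice that the mean has moved by $w$, and $\kappa(w)$ is the evidence per user for doing so. For $\eta\in(0,1]$, define the \emph{cost}
\begin{equation}\label{eq:cost}
b(\eta):=2\eta+\inf\{w>0:\ \kappa(w)>4\eta w\}.
\end{equation}
It is nondecreasing in $\eta$. It is at most $2\eta+1$, because $\kappa(w)=\infty$ for $w>1$.

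\medskip\noindent\textbf{Forecasts and weights.}
Consider the coordinate case, and let $f_1,\dots,f_{2d}$ be the functions $F_j$ and $1-F_j$. For each user we will record a \emph{forecast} $R_t$, which is a distribution on $\Xcal$. We also maintain \emph{weights} $q$, a strictly positive probability vector on $[2d]$.

\begin{definition}
A \emph{step} consists of a mechanism $Q\in\Qcal$ and, for each output $z$, a forecast $R(z)$ and new weights $q'(z)$. It is \emph{valid} for $(q,\eta)$ if, for all $x\in\Xcal$ and $j\in[2d]$,
\begin{equation}\label{eq:valid}
\EE\left[\exp\big\{\eta\big(f_j(x)-R(Z)f_j-b(\eta)\big)\big\}\left(\frac{q_j}{q'_j(Z)}\right)^{1/4}\ \middle|\ X=x\right]<1.
\end{equation}
\end{definition}

Informally, whenever the forecast of $f_j$ is too low by more than $b(\eta)$, the weight of $j$ must tend to grow. Weights cannot exceed one, so such errors cannot accumulate for long. Since \eqref{eq:valid} holds for each $x$ separately, no assumption on the stream is involved.

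\begin{theorem}[Valid steps exist]\label{thm:step}
For every menu, all weights $q$ and every $\eta\in(0,1]$, there is a valid step.
\end{theorem}

The proof in Section~\ref{proof:step} uses a separating hyperplane to reduce to a random pair $(x,j)$ with a known law. The marginal law of $x$ then plays the role of $R$ in \eqref{eq:kappa}.

Algorithm~\ref{alg} strings valid steps together, halving $\eta$ whenever the accumulated cost exceeds a budget. The menu $\Qcal_t$ may be predictable, for example $\Qcal_{\eps_t}$ with $\eps_t$ chosen from past views.\footnote{We take the menus from a countable list, such as rational $\eps_t$. Since \eqref{eq:valid} is strict, a step remains valid near $q$. Countably many steps therefore suffice, and they can be chosen measurably.} We write $b_t$ for its cost, and set $\ell_k:=\log(4dk(k+1)/\alpha)$.

\begin{algorithm}[h]
\caption{Private tracking by forecasts}\label{alg}
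\begin{algorithmic}
\STATE $k\gets1$, \ $S\gets0$, \ $q\gets$ uniform
\FOR{$t=1,2,\dots$}
\IF{$S+b_t(2^{-k})>2^k\ell_k$}
\STATE $k\gets k+1$, \ $S\gets0$, \ $q\gets$ uniform \quad\textit{// Start a new epoch.}
\ENDIF
\STATE Choose a step $(Q,R(\cdot),q'(\cdot))$ with $Q\in\Qcal_t$ that is valid for $(q,2^{-k})$
\STATE Receive the view $Z_t$ of $X_t$ under $Q$
\STATE $R_t\gets R(Z_t)$, \ $q\gets q'(Z_t)$, \ $S\gets S+b_t(2^{-k})$
\STATE Report $\widehat\mu_t:=\frac1t\sum_{i\le t}\mu(R_i)$ and $\bar B_t:=8\cdot2^k\ell_k/t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[One bit is enough]
Let $\eps\le1$. By Lemma~\ref{lem:features}, restricting $\Qcal_\eps$ to one-bit \NPRR{} on a public random feature reduces $\kappa$ by a factor of at most $15$. So \NPRR{} itself needs no modification for vectors. Only the feature to which it is applied has to be chosen well.
\end{remark}

\noindent\textbf{Why forecasts instead of unbiased estimates?}
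The usual defense against drift is to extract an unbiased estimate of $F(X_t)$ from each view. This requires the mechanism to serve every possible $x$ in every round, however much has been learned. Algorithm~\ref{alg} allows individual forecasts to be badly wrong and controls only the sum of their errors. The saving can be exponential (Proposition~\ref{prop:nonint}).

\section{Private Confidence Sets Under Drift}\label{sec:sets}

\subsection{What is the Price of Drift?}
\begin{definition}\label{def:complexity}
Fix $F$ and a menu. Let $\ndrift(w,\alpha)$ be the least $n$ for which some protocol on $n$ users has an estimator with $\PP(\|\widehat\mu-\widetilde\mu_n\|\le w)\ge1-\alpha$ for every independent stream. Define $\niid(w,\alpha)$ in the same way, for i.i.d.\ streams only.
\end{definition}
Clearly $\niid\le\ndrift$, and we ask how large the gap can be. Our upper bounds are stronger than this definition requires. They hold for \emph{all} streams. For $\Qcal_\eps$ they also hold if $\niid$ allows fully interactive protocols, which may return to a user many times \cite{jmnr}.

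\subsection{Time-uniform Confidence Sequences for Drifting Vectors}
Let $\Lambda_t:=\ell_{1+\lfloor\log_2t\rfloor}$, which is of order $\log(2d/\alpha)+\log\log(t+2)$.

\begin{theorem}[An interactive CS under arbitrary drift]\label{thm:cs}
In the coordinate case, for every stream and all predictable menus, Algorithm~\ref{alg} yields a $(1-\alpha)$-CS for $\widetilde\mu_t$. Its radius satisfies
\begin{equation}\label{eq:radius}
\bar B_t\le\frac{32}t\inf_{0<\eta\le1}\left\{\sum_{i=1}^tb_i(\eta)+\frac{\Lambda_t}\eta\right\}.
\end{equation}
In particular, for a fixed menu and every $w\le1/2$, we have $\bar B_t\le64w$ whenever $t\ge25\Lambda_t/\kappa(w)$.
\end{theorem}

The proof in Section~\ref{proof:cs} multiplies the factors in \eqref{eq:valid} to form nonnegative supermartingales. It shows that the same sets also cover the running sample mean $\frac1t\sum_{i\le t}F(X_i)$. For a scalar, $\kappa(w)\ge r^2w^2/2$, and we recover the usual radius of order $\sqrt{\Lambda_t/(tr^2)}$.

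\subsection{Comparison with the Best Protocol for Stationary Data}
The quantity $\kappa$ also limits what can be done without drift.

\begin{theorem}[Tracking is nearly as easy as testing]\label{thm:compare}
For every menu, $w\le1/2$ and $\alpha<1/4$,
\begin{equation}\label{eq:compare}
\niid(w/5,\alpha)\ge\frac{\log(1/(4\alpha))}{2\kappa(w)}
\qquad\text{and}\qquad
\ndrift(3w,\alpha)\le\left\lceil\frac{11\log(4d/\alpha)}{\kappa(w)}\right\rceil.
\end{equation}
The first bound holds in every norm and the second in the coordinate case. Hence, in the coordinate case with $w\le1/10$,
\begin{equation}\label{eq:logd}
\ndrift(15w,\alpha)\le\left\lceil22\left(1+\frac{\log(16d)}{\log(1/(4\alpha))}\right)\niid(w,\alpha)\right\rceil.
\end{equation}
\end{theorem}

The proof is in Section~\ref{proof:compare}. When $\alpha\le1/(64d)$, the factor multiplying $\niid$ in \eqref{eq:logd} is at most $44$. At such confidence levels drift costs only universal constants, for every $F$ and every privacy level.

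\subsection{Arbitrary Norms}
A general norm may involve infinitely many linear functionals, so \eqref{eq:logd} does not apply directly. However, the existence of a good i.i.d.\ protocol limits how many functionals matter.

\begin{theorem}[Drift costs at most a square]\label{thm:square}
Take the menu $\Qcal_\eps$ with any $\eps>0$. For every $F$, every norm, $w\le1/10$ and $\alpha\le1/8$,
\[
\ndrift(23w,\alpha)\le\left\lceil\frac{704\min\{\eps,\eps^2\}}{\log(1/(4\alpha))}\ \niid(w,\alpha)^2\right\rceil.
\]
\end{theorem}

The proof in Section~\ref{proof:square} explains the square. An i.i.d.\ protocol faces two obstacles: the testing time $1/\kappa$, and the metric entropy of the set of possible means. It must pay for the larger of the two. Our protocol pays for their product.

\subsection{The Square is Attained}
One might suspect that this product is an artifact of the analysis. The next theorem shows that no protocol can avoid it. From now on, $c$ and $C$ denote positive absolute constants that may change between occurrences.

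\begin{theorem}[Drift can cost a square]\label{thm:lower}
For every sufficiently large power of two $m$, there is $F:\Xcal\to\{0,1\}^d$ with $m\le\log d\le Cm\log^2m$ such that, for the maximum norm and every menu $\Qcal_\eps$ with $\eps\le1$,
\begin{align}
\niid(w,1/8)&\le\frac{Cm\log^2m}{\eps^2w^6}&&\text{for every }w\le1,\label{eq:easy}\\
\ndrift(w,1/8)&\ge\frac{c\,m^2}{\eps^2\log m}&&\text{for every }w<1/2.\label{eq:hard}
\end{align}
More precisely, for $1\le D\le m$, independent streams that are i.i.d.\ within each of $D$ known consecutive stages already require $cDm/(\eps^2\log m)$ users for any radius below $1/2$.
\end{theorem}

For fixed $w<1/46$ and $\alpha=1/8$, this matches Theorem~\ref{thm:square} up to a factor $O(\log^5m)$, and \eqref{eq:logd} up to $O((\log\log d)^5)$. Radius $1/2$ is achievable with no data at all. So enlarging the constants $15$ and $23$ would not help: there are sample sizes at which the i.i.d.\ radius tends to zero while nothing nontrivial can be said under drift.

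The construction is in Section~\ref{proof:lower}. Each stage has a short secret key, without which the data of that stage cannot be read. Learning the key from that stage takes about $m/\eps^2$ users. All later users carry the key openly, and from them it is cheap to learn. If the stages are mixed together, almost every key is learned cheaply and then used. If they arrive in order, each key becomes cheap only when the users who needed it have left.

\section{Illustration: Adaptive A/B Testing with Private Covariates}\label{sec:ab}
The adaptive A/B tests of \cite{wwr} leave covariates unprotected, and privatizing them was posed there as a further question. Our results apply because a menu can also describe the experimental design.

Let subject $t$ have a covariate $W_t$ in a finite set and potential outcomes $Y_t^0,Y_t^1\in\{0,1\}$. A \emph{private design} sends a propensity function $\pi_t$ to the subject's device. The device draws $A_t\sim\mathrm{Bernoulli}(\pi_t(W_t))$ and releases an $\eps$-LDP view of the whole triple $(W_t,A_t,Y_t^{A_t})$. Together with public randomization, these designs form a menu of mechanisms acting on $X_t=(W_t,Y_t^0,Y_t^1)$.

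Fix nonempty subgroups $S_1,\dots,S_d$ of covariate values. Define
\[
\widetilde\Delta_t(j):=\frac1t\sum_{i=1}^t\EE\left[(Y_i^1-Y_i^0)\mathbf 1\{W_i\in S_j\}\mid\Gcal_{i-1}\right],
\]
the average gain so far from treating exactly the subjects in $S_j$.

\begin{corollary}[Private subgroup effects]
Run Algorithm~\ref{alg} on this menu with $F_j:=(1+(Y^1-Y^0)\mathbf 1\{W\in S_j\})/2$. For every stream, with probability at least $1-\alpha$,
\[
\big|2\widehat\mu_{t,j}-1-\widetilde\Delta_t(j)\big|\le2\bar B_t\qquad\text{for all }t\text{ and }j.
\]
Suppose that some adaptive private design estimates all $d$ effects within $w\le1/5$ from $n$ i.i.d.\ subjects, with error probability at most $\alpha<1/4$ under every distribution. Then $2\bar B_t\le320w$ whenever $t\ge50n\Lambda_t/\log(1/(4\alpha))$.
\end{corollary}

Indeed, the first bound in \eqref{eq:compare} gives $\kappa(5w/2)\ge\log(1/(4\alpha))/(2n)$, and the rest is Theorem~\ref{thm:cs}.

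\medskip\noindent\textbf{Practical implications.}
Covariates, treatments and outcomes are all protected. Both the subgroup and the stopping time may be chosen after looking at the results. The sample size is within a logarithmic factor of that of any adaptive design, including designs whose validity depends on stationarity.

\section{Additional Results \& Summary}\label{sec:summary}
Three further results appear in the appendix.
\begin{itemize}[itemsep=0em]
\item \S\ref{app:scalar}: \textbf{Scalar means with varying privacy levels.} In the original setting of \cite{wwr}, the radius \eqref{eq:radius} has an explicit form. It is optimal up to constants and an iterated logarithm for every fixed sequence of levels $\eps_t\le1$.
\item \S\ref{app:nonint}: \textbf{Giving up interaction.} Handling drift with a non-interactive mechanism can require exponentially more users than our method.
\item \S\ref{app:nonlinear}: \textbf{Nonlinear targets.} For a simple nonlinear functional of the average distribution, the price of drift is exponential. So Theorem~\ref{thm:square} relies on the target being a mean.
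\end{itemize}

This paper has some limitations. The constants are not optimized. Valid steps are obtained from a separation argument, and we make no claim about the time needed to compute them. The example in Theorem~\ref{thm:lower} was built for the purpose, and we do not know whether a familiar norm exhibits the same gap.

In summary, sequential interaction and time-varying means are compatible. Whatever can be learned privately about a mean from stationary users can be learned from drifting ones. The cost is a constant factor for simultaneous intervals at high confidence, and a square in the worst case.

\appendix
\section{Proofs of main results}

\subsection{Prelude: supermartingales and information inequalities}
We use the following standard facts \cite{ville,hoeffding,tsybakov}.
\begin{itemize}[itemsep=0em]
\item Ville: a nonnegative supermartingale starting at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$.
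\item Hoeffding: if $Y$ lies in an interval of length $a$, then $\EE e^{\lambda Y}\le e^{\lambda\EE Y+\lambda^2a^2/8}$.
\item Divergences: $\mathrm{TV}^2\le2H^2\le\KL\le\chi^2$, and $\mathrm{TV}^2\le\KL/2$ (Pinsker).
\item Bretagnolle--Huber: if a test between two laws has both error probabilities at most $\alpha$, then their KL divergence is at least $\log(1/(4\alpha))$.
\item Fano: if each of $M$ laws can be identified with probability at least $1-\alpha$, then $(1-\alpha)\log M\le\log2+\max\KL$, where the maximum is over pairs.
\end{itemize}
The next two lemmas are also standard in substance \cite{djw,jmnr}. For a protocol on $n$ users, let $T_P$ be the law of its transcript when the data are i.i.d.\ from $P$.

\begin{lemma}\label{lem:transcript}
For every protocol and every $R$, there is $Q\in\Qcal$ such that $\KL(T_R\|T_P)=n\KL(QR\|QP)$ for all $P$.
\end{lemma}
\begin{proof}
Let $Q$ publicly draw $t$ uniformly from $[n]$ and a history up to time $t-1$ from $T_R$, and then apply the corresponding $Q_t$. The identity is the chain rule.

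The lemma also holds for fully interactive $\eps$-LDP protocols. Their transcript densities factor as $\prod_tg_t(x_t,z)$. Let $Q_t$ map $x$ to the transcript obtained when user $t$ holds $x$ and the others are drawn from $R$. This mechanism is $\eps$-LDP and $Q_tR=T_R$. The factorization gives $dT_R/dT_P=\prod_t dQ_tR/dQ_tP$. Take logarithms and expectations, and again draw $t$ uniformly.
\end{proof}

\begin{lemma}\label{lem:features}
One-bit \NPRR{} on a feature $\varphi$ satisfies $H^2(QP,QP')\ge r^2(P\varphi-P'\varphi)^2/2$. If $\eps\le1$, then $r^2\ge\eps^2/5$, and for every $Q\in\Qcal_\eps$ there is a random feature $\varphi$ such that
\[
\chi^2(QP\|QP')\le3\eps^2\,\EE_\varphi(P\varphi-P'\varphi)^2\qquad\text{for all }P,P'.
\]
\end{lemma}
\begin{proof}
For \NPRR{}, the total variation distance is $r|P\varphi-P'\varphi|$. For $\eps\le1$, concavity gives $r=\tanh(\eps/2)\ge\eps\tanh(1/2)\ge\eps/\sqrt5$.

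For general $Q$, let $p_*(z):=\min_xp(z\mid x)$. Privacy lets us write $p(z\mid x)=p_*(z)(1+(e^\eps-1)\varphi_z(x))$ for a feature $\varphi_z$. The density of $QP'$ is at least $p_*$, so
\[
\chi^2(QP\|QP')\le(e^\eps-1)^2\int(P\varphi_z-P'\varphi_z)^2p_*(z)\,dz.
\]
Here $(e^\eps-1)^2\le3\eps^2$ and $\int p_*\le1$. Assign the missing mass to a constant feature.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{proof:step}
\begin{proof}
To each step associate the array
\[
v(x,j):=\EE\left[e^{\eta(f_j(x)-R(Z)f_j)}\big(q_j/q_j'(Z)\big)^{1/4}\mid X=x\right].
\]
Let $V$ be the set of such arrays with finite entries. It is convex, since steps can be mixed by public randomization. By \eqref{eq:cost} we may fix $w$ with $\kappa(w)>4\eta w$ and $w+\eta<b(\eta)$. The first two parts below show that, for every strictly positive distribution $\rho$ on $\Xcal\times[2d]$,
\begin{equation}\label{eq:bayes}
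\text{some }v\in V\text{ satisfies }\langle\rho,v\rangle\le e^{\eta(w+\eta)}.
\end{equation}
The third removes $\rho$.

\paragraph{Step 1: Choosing the mechanism.}
Let $(X,J)\sim\rho$. Write $R$ for the law of $X$, $\rho_j:=\PP(J=j)$, and $P_j$ for the law of $X$ given $J=j$. By \eqref{eq:kappa}, some $Q\in\Qcal$ has $H^2(QP,QR)\ge4\eta w$ whenever $\|\mu(P)-\mu(R)\|\ge w$. Put
\[
g_j:=P_jf_j-Rf_j,\qquad h_j:=H^2(QP_j,QR).
\]
If $g_j\ge w$, apply the property of $Q$ to $P=R+(w/g_j)(P_j-R)$. Convexity of $H^2$ gives $4\eta w\le(w/g_j)h_j$. Thus in all cases
\begin{equation}\label{eq:gap}
g_j\le w+h_j/(4\eta).
\end{equation}

\paragraph{Step 2: Choosing the forecast and weights.}
Let $R(z):=R$, and let $q'(z)$ be the posterior law of $J$. That is, $q'_j(z)=\rho_jp_j(z)/\bar p(z)$, where $p_j$ and $\bar p$ are the densities of $QP_j$ and $QR$. These weights are at least $\min\rho>0$, so the array $v$ is finite. By Cauchy--Schwarz,
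\[
\langle\rho,v\rangle^2\le\EE e^{2\eta(f_J(X)-Rf_J)}\cdot\EE\sqrt{q_J/q'_J(Z)}.
\]
Let $\bar h:=\sum_j\rho_jh_j$. Since $f_J(X)-Rf_J\in[-1,1]$, Hoeffding's bound and \eqref{eq:gap} show that the first factor is at most $\exp(2\eta w+\bar h/2+2\eta^2)$. The second factor equals
\[
\sum_j\sqrt{q_j\rho_j}\int\sqrt{p_j\bar p}=\sum_j\sqrt{q_j\rho_j}\,(1-h_j)\le\Big(\sum_j\rho_j(1-h_j)^2\Big)^{1/2}\le(1-\bar h)^{1/2}\le e^{-\bar h/2}.
\]
Multiplying the two bounds proves \eqref{eq:bayes}.

\paragraph{Step 3: Separation.}
Suppose there is no valid step. Then $V$ misses the open convex set of arrays whose entries are all below $e^{\eta b(\eta)}$. A separating hyperplane gives a distribution $\rho^0$ with $\langle\rho^0,v\rangle\ge e^{\eta b(\eta)}$ for all $v\in V$. Let $\rho:=(1-s)\rho^0+s\cdot\mathrm{uniform}$. As the arrays are nonnegative, $\langle\rho,v\rangle\ge(1-s)e^{\eta b(\eta)}$ on $V$. For small $s>0$ this contradicts \eqref{eq:bayes}.
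\end{proof}

\subsection{Proof of Theorem~\ref{thm:cs}}\label{proof:cs}
\begin{proof}
We prove coverage, then bound the radius, and finally specialize to a fixed menu.

\paragraph{Step 1: Coverage.}
The epoch $k_t$ used for user $t$ is predictable. Fix $k$ and $j$, let $\eta=2^{-k}$, and let $I_t:=\{i\le t:k_i=k\}$. Write $q_i^{\rm old}$ and $q_i^{\rm new}$ for the weights before and after the step of user $i$. Consider
\[
\prod_{i\in I_t}e^{\eta(f_j(X_i)-R_if_j-b_i(\eta))}\left(\frac{q^{\rm old}_{i,j}}{q^{\rm new}_{i,j}}\right)^{1/4}
\qquad\text{and}\qquad
\prod_{i\in I_t}e^{\eta(P_if_j-f_j(X_i))-\eta^2/8}.
\]
Both are nonnegative supermartingales for $(\Gcal_t)$, by \eqref{eq:valid} and Hoeffding's bound respectively. Since $\sum_k4de^{-\ell_k}=\alpha$, Ville's inequality shows that, with probability at least $1-\alpha$, they stay below $e^{\ell_k}$ for all $k,j,t$.

Work on this event. The weight factors telescope to at least $(2d)^{-1/4}\ge e^{-\ell_k/4}$. Also $\eta/8\le b_i(\eta)/16$. Taking logarithms and adding the two inequalities gives
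\begin{equation}\label{eq:epoch}
\sum_{i\in I_t}(P_if_j-R_if_j)\le\frac{17}{16}\sum_{i\in I_t}b_i(\eta)+\frac{9\ell_k}{4\eta}.
\end{equation}
A single cost is at most $2<\ell_k$, so the algorithm maintains $\sum_{i\in I_t}b_i(\eta)\le2^k\ell_k$. The right side of \eqref{eq:epoch} is therefore at most $4\cdot2^k\ell_k$. Summing over $k\le k_t$ gives at most $t\bar B_t$. The $f_j$ include both signs of every coordinate, so coverage follows. The first supermartingale alone gives the same conclusion for the sample mean.

\paragraph{Step 2: The radius.}
Let $k=k_t$, and let $\Phi$ be the infimum in \eqref{eq:radius}. It suffices to show $\Phi\ge2^k\ell_k/4$. For $k=1$ this follows from $\Phi\ge\Lambda_t\ge\ell_1$. For $k\ge2$, epoch $k-1$ has ended, so
\[
2t\ge\sum_{i\le t}b_i(2^{1-k})>2^{k-1}\ell_{k-1}.
\]
As $\ell_{k-1}>2$, this gives $k\le1+\lfloor\log_2t\rfloor$, and hence $\ell_k\le\Lambda_t$. Also $\ell_k\le\ell_{k-1}+\log3\le2\ell_{k-1}$. If $\eta\ge2^{1-k}$, monotonicity gives $\sum_ib_i(\eta)\ge2^k\ell_k/4$. If $\eta<2^{1-k}$, then $\Lambda_t/\eta\ge2^{k-1}\ell_k$.

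\paragraph{Step 3: A fixed menu.}
Let $w\le1/2$ and choose $x,x'$ with $\|F(x)-F(x')\|=1$. Take $R=(\frac12,\frac12)$ and $P=(\frac12+w,\frac12-w)$ on these two points. Data processing gives
\[
\kappa(w)\le1-\tfrac12\big(\sqrt{1+2w}+\sqrt{1-2w}\big)\le2w^2.
\]
If $\kappa(w)=0$ there is nothing to prove. Otherwise
\begin{equation}\label{eq:eta}
\eta:=\frac{\kappa(w)}{5w}\le\frac{2w}5\qquad\text{satisfies}\qquad b(\eta)\le2\eta+w\le\frac{9w}5.
\end{equation}
For $t\ge25\Lambda_t/\kappa(w)$, the bound \eqref{eq:radius} is then at most $32(9w/5+w/5)=64w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}\label{proof:compare}
\begin{proof}
We prove the two bounds in \eqref{eq:compare}. Applying both at $5w$ then gives \eqref{eq:logd}.

\paragraph{Step 1: The lower bound.}
Take a protocol on $n$ i.i.d.\ users with radius $w/5$. Fix $R$, and let $Q$ be given by Lemma~\ref{lem:transcript}. Suppose $\|\mu(P)-\mu(R)\|\ge w$, and put $P':=(P+R)/2$. The means of $P'$ and $R$ are more than $2w/5$ apart, so the estimator distinguishes them. Hence $n\KL(QR\|QP')\ge\log(1/(4\alpha))$. If $a$ and $a'$ are the densities of $QR$ and $QP$, then
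\[
\KL(QR\|QP')\le\chi^2(QR\|QP')=\int\frac{(a-a')^2}{2(a+a')}\le\int\big(\sqrt a-\sqrt{a'}\big)^2=2H^2(QP,QR).
\]
The mechanism $Q$ does not depend on $P$, and $R$ was arbitrary. Thus $2n\kappa(w)\ge\log(1/(4\alpha))$.

\paragraph{Step 2: The upper bound.}
Run a single epoch on $n$ users, with $\eta$ as in \eqref{eq:eta} and $\ell:=\log(4d/\alpha)$ in place of $\ell_k$. By the argument for \eqref{eq:epoch}, with probability at least $1-\alpha$,
\[
\|\widehat\mu_n-\widetilde\mu_n\|\le\frac{17}{16}\cdot\frac{9w}5+\frac{45w\ell}{4n\kappa(w)}.
\]
This is at most $3w$ once $n\ge11\ell/\kappa(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}\label{proof:square}
\begin{proof}
Write $n:=\niid(w,\alpha)$ and $\bar\eps:=\min\{\eps,\eps^2\}$. Let $K$ be the convex hull of $F(\Xcal)$. We bound the entropy of $K$ and then reduce to the coordinate case.

\paragraph{Step 1: A small net.}
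Every $Q\in\Qcal_\eps$ has $\KL(QR\|QP)\le3\bar\eps$. This follows from Lemma~\ref{lem:features} if $\eps\le1$, and from the likelihood ratio bound otherwise. By Lemma~\ref{lem:transcript}, $\KL(T_R\|T_P)\le3\bar\eps n$ for all $P,R$. The protocol distinguishes two point masses whose means are at distance one, so
\begin{equation}\label{eq:twopoint}
\log2\le\log(1/(4\alpha))\le3\bar\eps n.
\end{equation}
It also identifies any of $M$ distributions whose means are pairwise more than $2w$ apart. By Fano's inequality and \eqref{eq:twopoint}, $\log M\le\frac87\cdot6\bar\eps n\le7\bar\eps n$. A maximal such family of means is a $2w$-net of $K$.

\paragraph{Step 2: Reduction to coordinates.}
For each pair $a,a'$ of net points, choose a linear functional $g$ of norm one with $g(a-a')=\|a-a'\|$. Add one more that attains the diameter of $F(\Xcal)$. This gives $d\le2M^2$ functionals. Approximating $y,y'\in K$ by net points shows that
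\begin{equation}\label{eq:norming}
\|y-y'\|\le\max_g|g(y-y')|+8w.
\end{equation}
The functions $g\circ F-\min_xg(F(x))$ form an instance of the coordinate case. Its $\kappa$ is at least that of $F$, since the functionals have norm one. By the first bound in \eqref{eq:compare}, its value at $5w$ is at least $\log(1/(4\alpha))/(2n)$. Moreover, \eqref{eq:twopoint} gives
\[
\log(4d/\alpha)\le5\log2+2\log M+\log(1/(4\alpha))\le32\bar\eps n.
\]
The protocol of Theorem~\ref{thm:compare} therefore estimates every coordinate within $15w$ from $\lceil704\bar\eps n^2/\log(1/(4\alpha))\rceil$ users. Its forecasts are distributions on $\Xcal$, so the average of the $\mu(R_i)$ lies in $K$, as does the running mean. Now \eqref{eq:norming} gives radius $23w$.
\end{proof}

\subsection{Two lemmas for Theorem~\ref{thm:lower}}
A \emph{partition into $N$ cells} will mean a possibly randomized map from $\Xcal$ to $[N]$. A cell is \emph{mixed} for $f:\Xcal\to\{0,1\}$ if it can be reached both from a point with $f=0$ and from a point with $f=1$.

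\begin{lemma}\label{lem:cells}
Let $F$ be $\{0,1\}^d$-valued and $\eps\le1$. Suppose that for every $R$ there is a partition into at most $N$ cells such that, for each coordinate, the mixed cells have total $R$-probability at most $w/2$. Then $\kappa(w)\ge\eps^2w^2/(40N)$ for the menu $\Qcal_\eps$.
\end{lemma}
\begin{proof}
Let $\nu$ be the difference between the laws of the cell under $P$ and under $R$. Suppose $Pf-Rf\ge w$, where $f$ is a coordinate or its complement. The cells reachable from $\{f=1\}$ have $P$-probability at least $Pf$ and $R$-probability at most $Rf+w/2$. Hence $\|\nu\|_1\ge w$ and $\|\nu\|_2^2\ge w^2/N$.

Publicly label the cells with independent fair bits, and let $\varphi(x)$ be the average label of the cell of $x$. Since $\nu$ sums to zero, $\EE_\varphi(P\varphi-R\varphi)^2=\|\nu\|_2^2/4$. Apply one-bit \NPRR{} to $\varphi$ and use Lemma~\ref{lem:features}.
\end{proof}

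Halfplanes admit good partitions for each fixed $R$. Yet no fixed feature can tell on which side of a random line the data lie. The second phenomenon is known in communication complexity \cite{hhl}, and we give a short direct proof of the version we need.

\begin{lemma}\label{lem:planes}
Let $1/\delta\ge4$ be a power of two. There are a finite set $G$, an index set $\Theta$ of size $\delta^{-4}/16$, subsets $H_\theta\subseteq G$ and distributions $U_\theta^\pm$ on $G$ with the following properties.
\begin{enumerate}[(i),itemsep=0em]
\item $U_\theta^+(H_\theta)=1$ and $U_\theta^-(H_\theta)=0$.
\item For every feature $\varphi$ and uniform $\theta\in\Theta$, we have $\EE_\theta(U_\theta^+\varphi-U_\theta^-\varphi)^2\le500\delta$.
\item For every distribution $R$ on $G$ and every $\beta\in(0,1)$, there is a partition into at most $C\beta^{-2}$ cells such that, for each $H_\theta$, the mixed cells have $R$-probability at most $\beta$.
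\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta$ consist of the pairs $\theta=(\theta_1,\theta_2)$ of multiples of $\delta^2$ in $[0,1/4)$. For $y\in[0,1]^2$ put $h_\theta(y):=y_2-\theta_1y_1-\theta_2$. Let $H_\theta:=\{h_\theta<\delta\}$. Let $U_\theta^+$ and $U_\theta^-$ be uniform on the strips $\{0\le h_\theta<\delta\}$ and $\{\delta\le h_\theta<2\delta\}$.

To make the space finite, let $G$ contain one point from each atom of the algebra generated by the $H_\theta$, and move each point of the square to its representative. Property (i) is clear. Features on $G$ lift to the square, so it suffices to prove (ii) there.

\paragraph{Step 1: Property (ii).}
Extend $\varphi$ by zero, and put $\psi:=\delta^{-1}(\mathbf 1_{[0,\delta)}-\mathbf 1_{[\delta,2\delta)})$. For $\theta\in\mathbb R^2$ let
\[
g(\theta):=\int_0^1\!\!\int\psi(s)\,\varphi(y_1,\theta_1y_1+\theta_2+s)\,ds\,dy_1.
\]
This equals $U_\theta^+\varphi-U_\theta^-\varphi$ on $\Theta$. Taking Fourier transforms in the second variable,
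\[
\widehat g(\theta_1,\xi)=\widehat\psi(-\xi)\int_0^1\widehat\varphi(y_1,\xi)e^{2\pi i\xi\theta_1y_1}\,dy_1.
\]
We have $|\widehat\psi(\xi)|^2\le4\sin^2(\pi\delta\xi)\le4\pi\delta|\xi|$. Plancherel's theorem in $\theta_2$ and then in $\theta_1$ gives
\[
\int_{\mathbb R^2}g^2=\int\frac{|\widehat\psi(\xi)|^2}{|\xi|}\int_0^1|\widehat\varphi(y_1,\xi)|^2\,dy_1\,d\xi\le4\pi\delta.
\]
So $g^2$ has average at most $64\pi\delta$ over $[0,1/4)^2$. Rounding $\theta$ down to $\Theta$ shifts each vertical slice of each strip by at most $2\delta^2$, which changes $g$ by at most $4\delta$. The average over $\Theta$ is thus at most $128\pi\delta+32\delta^2\le500\delta$.

\paragraph{Step 2: Property (iii).}
We use the following consequence of Matou\v{s}ek's partition theorem \cite{matousek}. For integers $2\le s<N$, any $N$ points in the plane can be divided into classes with sizes in $[s,2s)$, so that any line avoiding the points separates at most $C\sqrt{N/s}$ of the classes.

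Shift the boundary lines slightly so that they avoid $G$ and define the same subsets. Take a large $N_0\ge|G|$. Replace each $y\in G$ by $1+\lfloor N_0R(y)\rfloor$ distinct copies, close enough to $y$ to lie on the same side of every line. There are $N\in[N_0,2N_0]$ copies. Send $y$ to a uniformly random copy of itself, and then to the class of that copy. Each copy has $R$-probability at most $1/N_0\le2/N$, so the mixed classes have probability at most $4C\sqrt{s/N}$. There are at most $N/s$ classes. Take $s$ to be the integer part of a small constant times $\beta^2N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}
\begin{proof}
There are six steps. The first defines the problem, the next two prove \eqref{eq:easy}, and the last three prove \eqref{eq:hard}. Letting later users hold the earlier keys is in the spirit of augmented indexing and round elimination \cite{mnsw}.

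\paragraph{Step 1: The construction.}
Apply Lemma~\ref{lem:planes} with $\delta:=m^{-5}$, and let $k:=\lceil3\log m\rceil$. Since $|\Theta|\ge m$ is a power of two, we may identify $\Theta$ with a finite field and $[m]$ with a subset of it. A \emph{key} is a polynomial $a$ of degree less than $2k$ over this field. Let $\mathcal A$ be the set of keys, so $\log|\mathcal A|\le C\log^2m$. For a uniform key, the values $a(1),\dots,a(m)$ are uniform on $\Theta$ and $2k$-wise independent.

A \emph{node} is a word of at most $m$ keys. Nodes form a tree under the prefix order, with the empty word as root. A datum is a triple $x=(u,i,y)$, with $u$ a node, $i\in[m]$ and $y\in G$. For each node $v$, the map $F$ has two coordinates:
\begin{align*}
s_v(u,i,y)&:=\mathbf 1\{v\text{ is a prefix of }u\},\\
f_v(u,i,y)&:=\mathbf 1\{u\text{ is a proper prefix of }v,\text{ and }y\in H_{a(i)}\text{ for the key }a\text{ following }u\text{ in }v\}.
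\end{align*}
Thus $m\le\log d\le Cm\log^2m$.

\paragraph{Step 2: Bounds on $\kappa$.}
Fix $R$ and $w\le1/2$, and let $\beta:=w/8$. The \emph{mass} of a set of nodes is the $R$-probability that $u$ lies in it.

Each $s_v$ indicates an interval in the lexicographic order on nodes. Cut this order into $O(1/\beta)$ blocks, each a single node or of mass at most $\beta$. At most two blocks are mixed for $s_v$, and neither is a single node. By Lemma~\ref{lem:cells},
\begin{equation}\label{eq:ks}
\kappa(w)\ge c\eps^2w^3\qquad\text{for the family }(s_v).
\end{equation}

For the $f_v$, call a node $v$ \emph{heavy} if $Rs_v>\beta$, and \emph{light} otherwise. The heavy nodes form a rooted tree with at most $1/\beta$ leaves. Divide it into at most $2/\beta$ downward paths, ending a path at each leaf and each branching node. Walk down each path, and cut after a node whenever the mass since the last cut exceeds $\beta$. This gives at most $3/\beta$ \emph{segments}. In a segment, the nodes other than the last have total mass at most $\beta$. Each of them has exactly one heavy child, the next node of the segment.

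The maximal subtrees of light nodes each have mass at most $\beta$. Pack them into at most $1+1/\beta$ \emph{bins} of mass at most $2\beta$. Now form three kinds of cells.
\begin{enumerate}[(a),itemsep=0em]
\item Each bin gives one cell.
\item For each segment, the data whose node $u$ is in the segment but is not its last node form two cells. They are split according to whether $y\in H_{a(i)}$, where $a$ leads from $u$ to its heavy child.
\item For each last node $u$ of a segment and each $i\in[m]$, use Lemma~\ref{lem:planes}(iii) for the law of $y$ given $(u,i)$. If $(u,i)$ has probability zero, use any law.
\end{enumerate}
There are at most $Cm\beta^{-3}$ cells.

Fix $v$. Its light prefixes lie in one bin, so mixed cells of kind (a) have probability at most $2\beta$. With at most one exception, a segment consists entirely of prefixes of $v$ or contains none. In both cases $f_v$ is constant on each of its two cells, so kind (b) contributes at most $\beta$. For fixed $(u,i)$, the function $f_v$ is zero or the indicator of some $H_\theta$, so kind (c) contributes at most $\beta$. The total is $4\beta=w/2$, and Lemma~\ref{lem:cells} gives
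\begin{equation}\label{eq:kf}
\kappa(w)\ge c\eps^2w^5/m\qquad\text{for every subfamily of }(f_v).
\end{equation}

\paragraph{Step 3: The protocol for i.i.d.\ data.}
Let the data be i.i.d.\ from $P$. We use the protocol of Theorem~\ref{thm:compare} twice, on fresh users, each time with error probability $1/16$.

First estimate every $Ps_v$ within $w/8$. By \eqref{eq:ks}, this takes $Cm\log^2m/(\eps^2w^3)$ users. Call a node \emph{large} if its estimate is at least $w/4$. On success, the root is large, large nodes have $Ps_v\ge w/8$, and the others have $Ps_v\le3w/8$. There are then at most $8(m+1)/w$ large nodes. If there are more, stop with an arbitrary answer.

Next estimate $Pf_{v'}$ within $w/2$ for every child $v'$ of a large node. There are at most $8(m+1)|\mathcal A|/w$ such coordinates. By \eqref{eq:kf}, this takes at most $Cm\log^2m/(\eps^2w^6)$ users.

At the root, $f_v=0$. For any other $v$, let $v'$ be its shortest prefix that is not large, or $v$ itself if there is none. Then $v'$ is a child of a large node. Either $v'=v$, or $v'$ is not large and $0\le f_v-f_{v'}\le s_{v'}$. So the estimate of $Pf_{v'}$ is within $w/2+3w/8<w$ of $Pf_v$. This proves \eqref{eq:easy}.

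\paragraph{Step 4: Two drifting streams.}
Let $n_0:=\lfloor m/(9\eps^2k)\rfloor$. Consider any protocol on $n\le Dn_0$ users, and divide them into $D$ consecutive stages of at most $n_0$ users each. For a node $u$ and a key $a$, let $P^\pm_{u,a}$ be the law of $(u,i,y)$ with $i$ uniform and $y\sim U^\pm_{a(i)}$.

Draw independent uniform keys $a_1,\dots,a_D$, and put $v:=(a_1,\dots,a_D)$. Under $\PP^\pm$, the users of stage $l$ are drawn independently from $P^\pm_{u,a_l}$ with $u=(a_1,\dots,a_{l-1})$. Given the keys, these are independent streams. By Lemma~\ref{lem:planes}(i), the running mean of $f_v$ is $1$ under $\PP^+$ and $0$ under $\PP^-$.

Let $R_u:=\EE_aP^+_{u,a}$. For $Q\in\Qcal_\eps$, define
\[
L:=\chi^2(QP^+_{u,a}\|QR_u),\qquad I:=\chi^2(QP^+_{u,a}\|QP^-_{u,a}).
\]
These measure what one view reveals about the key and about the sign. We claim that, for fixed $Q$ and $u$ and a uniform key,
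\begin{equation}\label{eq:moments}
(\EE_aL^k)^{1/k}\le3\eps^2k/m,\qquad\EE_aI\le1500\eps^2\delta.
\end{equation}

For a fixed feature, $P^+_{u,a}\varphi-R_u\varphi$ is an average of $m$ centered, $2k$-wise independent variables, each with range at most one. Its $2k$-th moment is the same as for fully independent variables. Integrating Hoeffding's tail bound $2e^{-2ms^2}$ bounds this moment by $2\,k!/(2m)^k\le(k/m)^k$. Lemma~\ref{lem:features} and Minkowski's inequality give the first claim. The second follows from Lemma~\ref{lem:features}, Jensen's inequality over $i$, and Lemma~\ref{lem:planes}(ii).

\paragraph{Step 5: No key is found in time.}
Fix a stage, and condition on the earlier keys and the earlier transcript. Then $u$ is fixed and the current key $a$ is uniform. Let $L_t$ and $I_t$ be the values of $L$ and $I$ for the mechanism $Q_t$. Given $a$, they are known before user $t$ responds. Let $\tau$ be the first time in the stage at which
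\[
\sum_{t\le\tau}L_t>1\qquad\text{or}\qquad\sum_{t\le\tau}I_t>\frac1{32D},
\]
with sums taken within the stage. Call the stage \emph{bad} if there is such a time.

First run the stage with data drawn from $R_u$, and call this law $\PP^0$. Now the mechanisms are independent of $a$. Conditioning on them and applying \eqref{eq:moments} with the inequalities of Minkowski and Markov,
\[
\PP^0(\text{bad})\le\left(\frac{3\eps^2kn_0}m\right)^k+32D\cdot1500\eps^2\delta n_0\le3^{-k}+Cm^{-3}\le Cm^{-3}.
\]

Let $\Gamma_t$ be the likelihood ratio of $\PP^+$ to $\PP^0$ for the views of the stage up to time $t$, given $a$. By the definition of $\chi^2$, the process $\Gamma_t^2/\prod_{i\le t}(1+L_i)$ is a $\PP^0$-martingale starting at one. Stop it at $\tau-1$, or at the end of the stage if the stage is not bad. This is a stopping time because $\tau$ is predictable. At that time the denominator is at most $e$, so the stopped ratio $\Gamma$ has $\EE^0\Gamma^2\le e$. Whether the stage is bad is known by then, and therefore
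\[
\PP^+(\text{bad})=\EE^0[\Gamma\mathbf 1_{\rm bad}]\le\sqrt{e\,\PP^0(\text{bad})}\le Cm^{-3/2}.
\]
There are at most $m$ stages. For large $m$, the $\PP^+$-probability that any of them is bad is at most $1/8$.

\paragraph{Step 6: The sign stays hidden.}
Consider all the keys together with the transcript, stopped just before the first time $\tau$ in any stage. By the chain rule and $\KL\le\chi^2$, the KL divergence between its laws under $\PP^+$ and $\PP^-$ is at most the expected sum of the $I_t$ before stopping. This is at most $D/(32D)=1/32$. By Pinsker's inequality, the two laws are within $1/8$ in total variation.

Let $E$ be the event that no stage is bad and the estimate of the coordinate $f_v$ exceeds $1/2$. It is determined by the keys and the stopped transcript. If the protocol had radius $w<1/2$ with error probability $1/8$, then $\PP^+(E)\ge3/4$ and $\PP^-(E)\le1/8$. This is a contradiction. So more than $Dn_0\ge cDm/(\eps^2\log m)$ users are needed, and $D=m$ gives \eqref{eq:hard}.
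\end{proof}

\section{Additional results}

\subsection{Scalar means with varying privacy levels}\label{app:scalar}
Stochastic rounding turns data in $[0,1]$ into bits with the same conditional means, so take $\Xcal=\{0,1\}$ and $F(x)=x$. Let $r_t:=\tanh(\eps_t/2)$ and
\[
\Psi_t(\ell):=\frac1t\inf_{0<\eta\le1}\left\{\sum_{i=1}^t\min\left(1,\frac\eta{r_i^2}\right)+\frac\ell\eta\right\}.
\]
The minimum reflects that it is better to disregard a very private user than to amplify that user's noise.

\begin{proposition}
For predictable levels $\eps_t$, Algorithm~\ref{alg} has $\bar B_t\le320\Psi_t(\Lambda_t)$. Conversely, fix nonrandom $\eps_1,\dots,\eps_n\le1$ and $\alpha<1/4$. Any protocol that achieves radius $w$ at time $n$ for all independent streams has $w\ge\min\{1,\Psi_n(\ell)\}/16$, where $\ell:=\log(1/(4\alpha))$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:features} gives $\kappa(w)\ge r_t^2w^2/2$ for the menu of user $t$. Hence $b_t(\eta)\le10\min(1,\eta/r_t^2)$, and \eqref{eq:radius} gives the first claim.

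For the second, put $\gamma_i:=\min(1,\eta/r_i^2)$. As $\eta$ runs over $(0,1]$, the quantity $\eta\sum_i\gamma_i$ increases continuously from $0$ to $n$. Choose $\eta$ to make it equal to $\min(\ell,n)$. Compare the streams with means $1/2$ and $1/2+\gamma_i/4$. By Lemma~\ref{lem:features}, the KL divergence between their transcripts is at most
\[
\frac{15}{16}\sum_ir_i^2\gamma_i^2\le\frac{15}{16}\,\eta\sum_i\gamma_i<\ell.
\]
Their running means must therefore be within $2w$, so $w\ge\sum_i\gamma_i/(8n)$. If $\ell\le n$, then $\Psi_n(\ell)\le2\sum_i\gamma_i/n$. Otherwise $\eta=1$ and $w\ge1/8$.
\end{proof}

\subsection{The cost of giving up interaction}\label{app:nonint}
The non-interactive lower bound below is of the kind given by \cite{enu,hhl}. We include it to compare the two ways of handling drift.

\begin{proposition}\label{prop:nonint}
Let $F=(\mathbf 1_{H_\theta})_{\theta\in\Theta}$ be as in Lemma~\ref{lem:planes}, with $\eps\le1$ and $w<1/2$. Then $\ndrift(w,1/8)\le C\log d/(\eps^2w^4)$. Every non-interactive protocol with the same guarantee needs $cd^{1/4}/\eps^2$ users.
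\end{proposition}
\begin{proof}
Lemmas~\ref{lem:cells} and~\ref{lem:planes}(iii) give $\kappa(w)\ge c\eps^2w^4$, so Theorem~\ref{thm:compare} gives the upper bound. A protocol of radius $w<1/2$ distinguishes $U_\theta^+$ from $U_\theta^-$ for every $\theta$. If it is non-interactive, Lemmas~\ref{lem:features} and~\ref{lem:planes}(ii) bound the KL divergence of the transcripts, averaged over $\theta$, by $1500\eps^2\delta n$. This must be at least $\log2$, and $1/\delta=2d^{1/4}$.
\end{proof}

\subsection{Nonlinear targets}\label{app:nonlinear}
Let a datum be a pair $(J,V)\in\{0,\dots,m\}\times\{0,1\}^m$ with $m\ge2$, and define
\[
\vartheta(P):=\sum_{j=1}^m\big(P(J=j)-1/4\big)_+\,\EE_PV_j.
\]

\begin{proposition}
Fix $w<1/32$ and let $\eps\le1$. With error probability $1/8$, the value $\vartheta(P)$ can be estimated within $w$ from $O(\log m/\eps^2)$ i.i.d.\ users. The same guarantee for $\vartheta(\frac1n\sum_tP_t)$ over independent streams of even length $n$ requires $n\ge cm/\eps^2$.
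\end{proposition}
\begin{proof}
For the histogram of $J$, labelling its values with random bits gives $\kappa(w)\ge\eps^2w^2/40$, as in Lemma~\ref{lem:cells}. So $O(\log m/\eps^2)$ users estimate it within $w/20$. At most five indices have true or estimated probability above $1/4$. For those estimated above $1/4$, estimate $\EE_PV_j$ within $w/20$ by \NPRR{} on fresh users. The plug-in estimator then has error at most $w/2$.

For the lower bound, draw $j$ uniformly from $[m]$. Give the second half of the users the datum $(j,0)$. Give the first half $J=0$, with $V$ either uniform or uniform conditioned on $V_j=1$. The target is $1/16$ in the first case and $1/8$ in the second, so the protocol must distinguish them.

In the first case, the mechanisms used on the first half are independent of $j$. For any feature, Bessel's inequality gives $\sum_j(\EE[\varphi\mid V_j=1]-\EE\varphi)^2\le1/4$. The second half contributes nothing to the chain rule. By Lemma~\ref{lem:features}, the KL divergence from the first case to the second, averaged over $j$, is at most $3\eps^2n/(8m)$. It must be at least $\log2$.
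\end{proof}

\end{document}
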